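# The Asymptotic Minimax Error in Inverting the Radon Transform of Bounded Images of Bounded Variation

Claude

*Autonomous unpublished manuscript*

*Abstract*—Lee and Lucier proposed that two numbers describing an image suffice to predict the error of tomographic reconstruction by wavelet shrinkage. We show that, for the class of images to which their phantom belongs, two numbers determine the least worst-case error of any method. Suppose that $f$ is supported in the unit square, that $0\le f\le M$, that its total variation is at most $V$, and that its Radon transform is observed in Gaussian white noise of level $\sigma$. As $\sigma\to0$ with $M$ and $V$ fixed, the minimax mean square error is asymptotic to $V\bigl(M\sigma^2\log(1/\sigma)/32\pi\bigr)^{1/3}$. The constant comes from a new sharp inequality for the Radon transform of functions of arbitrary sign, for which discs are extremal. A local test on the vaguelette data comes arbitrarily close to this constant. Shrinkage in a $C^1$ compactly supported orthonormal tensor-product wavelet basis, with nonrandom level-dependent parameters, does not, even when averaged over translations and rotations.

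*Index Terms*—Radon transform, bounded variation, wavelet shrinkage, minimax risk, isoperimetric inequalities.

## I. INTRODUCTION

A small feature of an image leaves only a faint trace in its Radon transform, and below a certain size the trace cannot be told from noise. An image may contain many such features, so every method of tomographic reconstruction makes some error. We compute this error.

We observe

$$(1)\qquad Y=\mathcal Rf+\sigma W,$$

where $\mathcal R$ is the planar Radon transform and $W$ is Gaussian white noise on $\mathcal Y=L^2([0,\pi)\times\mathbb R)$. In [8] Donoho proposed to recover $f$ by shrinking the coefficients of a *wavelet-vaguelette decomposition*, and Kolaczyk [12] applied this to tomography. In [13] Lee and Lucier bounded the error of the method on the Besov spaces $B^\beta_{p,p}$ with $p=3/(\beta+3/2)$. They chose the shrinkage parameter from two measured smoothness parameters of $f$, and they reduced the error considerably by averaging over translations, as in [5], and over rotations.

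For their phantom they measured $\beta\approx0.7745$ and $p\approx1.3189$. These values are close to $(3/4,4/3)$, where their family of spaces meets the line $\beta p=1$ joining $L^\infty$ to $BV$. This suggests describing such an image by its range and its total variation. Accordingly, let

$$\mathcal F(V,M)=\{f:\ \operatorname{supp}f\subset\Omega=[0,1]^2,\ \ 0\le f\le M,\ \ |f|_{BV}\le V\}.$$

What is the least error that these two numbers allow, and does translation-rotation averaging reach it?

**Theorem 1.** *Fix $V,M>0$. As $\sigma\to0$,*

$$(2)\qquad \mathcal E^*(\sigma):=\inf_{\tilde f}\sup_{f\in\mathcal F(V,M)}E\|\tilde f-f\|_{L^2}^2\ \sim\ V\left(\frac{M\sigma^2\log(1/\sigma)}{32\pi}\right)^{1/3},$$

*where $\tilde f$ ranges over all estimators based on (1).*

The lower bound comes from images made of many small discs. For the upper bound we must show that no other feature hides more energy per unit of total variation. A feature on a gray background may have both light and dark parts, whose projections cancel. The following inequality says that cancellation does not help. We write $\operatorname{osc}g=\operatorname{ess\,sup}g-\operatorname{ess\,inf}g$.

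**Theorem 2.** *If $g\in L^2(\mathbb R^2)$ is real, bounded, and of finite total variation, then*

$$(3)\qquad \|g\|_{L^2}^6\le\frac{3}{128\pi}\,(\operatorname{osc}g)\,|g|_{BV}^3\,\|\mathcal Rg\|_{\mathcal Y}^2 .$$

*Equality holds for multiples of characteristic functions of discs.*

The second part of the question has a negative answer. Let $\chi$ be the largest correlation between a vaguelette $U_\lambda$ and the Radon transform of a disc $B$:

$$\chi=\sup_{\lambda,B}\frac{|[\mathcal R1_B,U_\lambda]|}{\|\mathcal R1_B\|_{\mathcal Y}\|U_\lambda\|_{\mathcal Y}} .$$

**Theorem 3.** *Take $C^1$ compactly supported orthonormal tensor-product wavelets that generate a wavelet-vaguelette system of $\mathcal R$. Then $\chi<1$. Let $\tilde f_\sigma$ be wavelet shrinkage with nonrandom parameters depending on the level and type of the wavelet, averaged over translations and rotations as in (22). Then*

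$$\liminf_{\sigma\to0}\ \frac1{\mathcal E^*(\sigma)}\sup_{f\in\mathcal F(V,M)}E\|\tilde f_\sigma-f\|_{L^2}^2\ \ge\ \chi^{-2/3}>1 .$$

Theorems 1 and 3 are asymptotic. We make no claim about the noise levels or the biorthogonal wavelets used in the experiments of [13].

Other researchers have determined rates for related problems. For bounded images of bounded variation, del Álamo and Munk [6] placed the minimax expected $L^2$ error between multiples of $\sigma^{1/3}$ and $\sigma^{1/3}\log(1/\sigma)$. Johnstone and Paul [10] found exact orders, including logarithms, over Besov bodies. Sharp constants are known for tomography over ellipsoids [3]. That signals just below a detection threshold are least favorable is familiar from Donoho and Johnstone [9], and that a minimax constant can be the solution of an extremal problem is familiar from sup-norm estimation [7]. Our estimator borrows from Cai and Silverman [2] the idea of testing a neighborhood before keeping a coefficient.

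Inequalities like (3) without sharp constants follow from [4], [6]. For sets, $\|\mathcal R1_E\|_{\mathcal Y}^2$ is the repulsive energy of the planar liquid drop model [11]. Luo and Wei [16] recently proved that $|1_E|_{BV}\|\mathcal R1_E\|_{\mathcal Y}^2\ge\frac{32}3|E|^2$, which together with the isoperimetric inequality gives (3) for characteristic functions. Their inequality does not extend to functions that change sign. For a wide patch of stripes with values $\pm\frac12$, the corresponding ratio tends to $56\zeta(3)/\pi^2<7$. Our proof does not use [16]. It does use the smearing of charges introduced by Onsager [17] and developed by Lieb and Oxford [14].

## II. PRELIMINARIES

All functions are real. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R^2)$, and $[\cdot,\cdot]$ for the inner product of $\mathcal Y$. Let $\mathcal Rf(\theta,u)$ be the integral of $f$ over the line $x_1\cos\theta+x_2\sin\theta=u$, and let $\hat f(\xi)=\int e^{-2\pi i\xi\cdot x}f(x)\,dx$. Then

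$$(4)\qquad I(f,g):=[\mathcal Rf,\mathcal Rg]=\iint\frac{f(x)g(y)}{|x-y|}\,dx\,dy=\int\frac{\hat f\,\overline{\hat g}}{|\xi|}\,d\xi .$$

The last expression defines $\|\mathcal Rg\|_{\mathcal Y}\in[0,\infty]$ for every $g\in L^2$. A disc $B$ of radius $r$ has $\|\mathcal R1_B\|_{\mathcal Y}^2=16\pi r^3/3$, which gives the equality in Theorem 2. We set

$$K=(3/128\pi)^{1/3}.$$

The isotropic variation of $f$ on a set $S$ is $|\nabla f|(S)$, and $|f|_{BV}=|\nabla f|(\mathbb R^2)$. We use the compactness theorem, lower semicontinuity, and the Poincaré–Sobolev inequality for $BV$; see [1]. In particular, if $|f|_{BV}<\infty$, then there is a constant $c$ for which $f-c\in L^2$ and

$$(5)\qquad 4\pi\|f-c\|^2\le|f|_{BV}^2 .$$

Let $v$ and $w$ be Lipschitz and compactly supported. Since $\operatorname{div}(y/|y|)=1/|y|$,

$$(6)\qquad \int\frac{v(y)}{|x-y|}\,dy\le|v|_{BV}\quad\text{for all }x .$$

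Let $C_{v,w}(r)$ be the mean of $\langle v(\cdot-re),w\rangle$ over unit vectors $e$. The function $v(\cdot-re)-v$ has integral zero and $L^1$ norm at most $r\|\partial_ev\|_{L^1}$. The mean of $\|\partial_ev\|_{L^1}$ is $\frac2\pi|v|_{BV}$. Subtracting from $w$ the midpoint of its range, we obtain

$$(7)\qquad |C_{v,w}(r)-\langle v,w\rangle|\le\frac r\pi\,(\operatorname{osc}w)\,|v|_{BV}.$$

The *shrinkage* operator is $S_\mu(x)=\operatorname{sign}(x)(|x|-\mu)_+$.

## III. WAVELETS AND VAGUELETTES

We fix $C^1$ compactly supported orthonormal tensor-product wavelets $\psi_\lambda=2^k\psi^{(i)}(2^k\cdot-j)$, where $\lambda=(k,j,i)$, $k\in\mathbb Z$, $j\in\mathbb Z^2$, and $i=1,2,3$. The scaling functions are $\Phi_{k,l}$. Let $\Lambda$ be the Fourier multiplier $|\xi|$, and put

$$U_\lambda=2^{-k/2}\mathcal R\Lambda\psi_\lambda,\qquad \tilde U_\lambda=2^{k/2}\mathcal R\psi_\lambda .$$

We assume that these form a *wavelet-vaguelette system*, i.e., that they are biorthogonal Riesz bases of $\mathcal Y$. Sufficiently smooth Daubechies wavelets have this property [8], [13]. For finite sums $\eta=\sum a_\lambda\psi_\lambda$,

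$$(8)\qquad [\mathcal Rf,\mathcal R\Lambda\eta]=\langle f,\eta\rangle,\qquad\|\mathcal R\Lambda\eta\|_{\mathcal Y}^2\asymp\sum2^ka_\lambda^2 .$$

Write $c_\lambda=\langle f,\psi_\lambda\rangle$. The observed coefficient $y_\lambda=2^{k/2}[Y,U_\lambda]$ is normal, with mean $c_\lambda$ and standard deviation $\sigma_\lambda=\sigma2^{k/2}\|U_\lambda\|_{\mathcal Y}$. The norm $\|U_\lambda\|_{\mathcal Y}$ depends only on $i$.

We shall need the following consequence. *If $g\in L^2$ and $|\langle g,\eta\rangle|\le t\|\mathcal R\Lambda\eta\|_{\mathcal Y}$ for all finite wavelet sums $\eta$, then $\|\mathcal Rg\|_{\mathcal Y}\le t$.* Indeed, there is a $G$ with $\|G\|_{\mathcal Y}\le t$ and $[G,U_\lambda]=2^{-k/2}\langle g,\psi_\lambda\rangle$. Then $G=\sum\langle g,\psi_\lambda\rangle\mathcal R\psi_\lambda$, and we apply Fatou's lemma in (4) to the partial sums.

If $0\le f\le1$, then Poincaré's inequality on the supports of the wavelets gives, at each level $k$,

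$$(9)\qquad \sum_{j,i}|c_\lambda|\le C|f|_{BV},\qquad|c_\lambda|\le C2^{-k}.$$

Finally, we recall the standard bound (see [9], [13])

$$(10)\qquad E|S_{a\sigma_\lambda}(y_\lambda)-c_\lambda|^2\le\min\{c_\lambda^2,(a^2+1)\sigma_\lambda^2\}+\sigma_\lambda^2e^{-a^2/2}.$$

## IV. NONNEGATIVE FUNCTIONS

We begin the proof of Theorem 2 with an estimate that is exact for the unit disc. It is proved one projection at a time.

**Lemma 1.** *Let $v$ be Lipschitz and compactly supported, with $0\le v\le1$ and $\|v\|^2=\pi$. Then*

$$I(v,v^2)\ge\frac{16\pi}3-(4\pi-8)\bigl(|v|_{BV}-2\pi\bigr).$$

*Proof.* For $0\le\varphi\le\pi/2$ let

$$w=4(1-\cos\varphi)^2,\qquad B=4\sin\varphi-2\varphi-2\sin\varphi\cos\varphi ,$$

and regard $B$ as a function of $w\in[0,4]$. Then $B(0)=0$ and $B'(w)=\frac12\cot\varphi$, so $B$ is increasing and concave. Define

$$N(X_1,X_2)=\max_{0\le w\le4}\bigl\{B(w)|X_1|+\tfrac12(4-w)|X_2|\bigr\}.$$

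This is a norm, nondecreasing in $|X_1|$ and $|X_2|$. At $(\sin\varphi,\cos\varphi)$ the maximum is attained at $w(\varphi)$ and equals $4-2\cos\varphi-2\varphi\sin\varphi$. Hence the integral of $N$ over a half circle is $4\pi-8$.

Fix $\theta$ and use orthogonal coordinates $(u,t)$, with $t$ running along the lines. Let $h=\mathcal Rv(\theta,\cdot)$ and $n=\mathcal R(v^2)(\theta,\cdot)$. Put $m=n/h$, with $m=0$ where $h=0$. Then $m(u)\le\max_tv(u,t)$, so

$$\int|v_t|\,dt\ge2m,\qquad\int|v_u|\,dt\ge|h'|,\qquad\int mh\,du=\pi .$$

By convexity,

$$(11)\qquad E_\theta:=\iint N(v_u,v_t)\,dt\,du+\int hn\,du\ \ge\ \int\bigl(N(h',2m)+mh^2\bigr)\,du .$$

Since $\int_0^\pi E_\theta\,d\theta=(4\pi-8)|v|_{BV}+I(v,v^2)$, it suffices to show that $E_\theta\ge8\pi-32/3$.

Let $2\rho=\min(2,\max h)$ and $\nu=2\rho+2/\rho\ge4$. Define

$$w_\nu(s)=4-\nu s+s^2=(2\rho-s)(2/\rho-s)\quad\text{for }0\le s\le2\rho,$$

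and $w_\nu(s)=0$ for $s>2\rho$. The function $h$ can exceed $2\rho$ only when $\nu=4$, so $4-w_\nu(h)+h^2\ge\nu h$ everywhere. Thus the last integrand in (11) is at least $B(w_\nu(h))|h'|+\nu mh$. Because $h$ rises from $0$ to $2\rho$ and returns to $0$,

$$E_\theta\ge G(\nu):=\nu\pi+2\int_0^{2\rho}B(w_\nu(s))\,ds .$$

The substitution $s=2\cos\varphi$ gives $G(4)=8\pi-32/3$. For $\nu>4$ we may differentiate, since $B(0)=0$ and $B'(w)=O(w^{-1/4})$. Notice that $w_\nu(\rho s)=(2-s)(2-\rho^2s)\ge(2-s)^2$ for $0\le s\le2$. Therefore

$$G'(\nu)=\pi-2\int_0^{2\rho}sB'(w_\nu(s))\,ds\ \ge\ \pi-2\rho^2\int_0^2sB'\bigl((2-s)^2\bigr)\,ds=\pi(1-\rho^2)\ge0 .$$

Hence $G(\nu)\ge G(4)$. ∎

## V. FUNCTIONS OF ARBITRARY SIGN

We now prove Theorem 2.

*Reduction to smooth functions.* We may assume that $\|\mathcal Rg\|_{\mathcal Y}<\infty$. Let $\zeta$ be a smooth cutoff with $0\le\zeta\le1$, equal to $1$ on the unit disc, and put $g_n=\zeta(\cdot/n)g$. Then $g_n\to g$ in $L^2$, $\operatorname{osc}g_n\le\operatorname{osc}g$, and

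$$|g_n|_{BV}\le|g|_{BV}+\|\nabla\zeta\|\,\|g\|_{L^2(|x|>n)} .$$

Moreover, $\hat g_n$ is the convolution of $\hat g$ with an approximate identity. It converges to $\hat g$ in $L^2(|\xi|^{-1}d\xi)$ because $|\xi|^{-1}$ is an $A_2$ weight [19]. Mollification increases none of the factors on the right of (3). Thus we may assume that $g$ is smooth, compactly supported, and nonzero.

*Smearing.* Regard functions on $\mathbb R^2$ as charges on a plane in $\mathbb R^3$. The Coulomb form $I$ is positive semidefinite on charges of finite energy in $\mathbb R^3$, so $I(g,g)\ge2I(g,\varphi)-I(\varphi,\varphi)$ for every such $\varphi$.

Let $\omega$ be the uniform probability measure on the sphere of radius $b$, and put $v^\sharp=v-\omega*v$. The potential of $\omega$ is $1/\max(r,b)$. That of $\omega*\omega$ is $1/b-r/4b^2$ for $r\le2b$ and $1/r$ beyond. Consequently

$$I(w,v^\sharp)=I_1(w,v),\qquad I(v^\sharp,v^\sharp)=2I_1(v,v)-I_2(v,v),$$

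where $I_1$ and $I_2$ have the nonnegative kernels $(1-r/b)_+/r$ and $(1-r/2b)_+^2/r$. In polar coordinates, (7) gives

$$(12)\qquad I_2(v,v)\ge\frac{4\pi b}3\|v\|^2-\frac{2b^2}3(\operatorname{osc}v)|v|_{BV},\qquad I_1(g_+,g_-)\le\frac{b^2}3(\operatorname{osc}g_-)|g_+|_{BV}.$$

The second bound uses $\langle g_+,g_-\rangle=0$.

*Two lower bounds.* Inequality (3) is invariant under dilations and under multiplication by constants. We may therefore assume that $\|g_+\|\ge\|g_-\|$, $\max g=1$, and $\|g_+\|^2=\pi$. Put

$$a=\max g_-,\quad P=\frac{|g_+|_{BV}}{2\pi},\quad\tau=\frac{|g_-|_{BV}}{2\pi},\quad q=\frac{\|g_-\|^2}\pi,\quad T=P+\tau,$$

$$H=\frac{3(1+a)}{16\pi}I(g,g),\qquad\kappa=\frac{\pi^2}{16}=0.61685\ldots$$

By (5), $P\ge1$ and $q\le\min(1,\tau^2)$. Our goal is $H\ge(1+q)^3/T^3$.

The choice $\varphi=g^\sharp$ gives $I(g,g)\ge I_2(g,g)$. Optimizing $b$ in (12), we get

$$(13)\qquad H\ge\kappa(1+q)^2/T .$$

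Next take $\varphi=\mu g_+^\sharp+(1-\mu)g_+^2$ with $0\le\mu\le1$. Since $g_+^2\le g_+$,

$$I(\varphi,\varphi)\le\mu^2(2I_1-I_2)(g_+,g_+)+2\mu(1-\mu)I_1(g_+,g_+)+(1-\mu)^2I(g_+,g_+^2).$$

The terms containing $I_1(g_+,g_+)$ cancel in $2I(g,\varphi)-I(\varphi,\varphi)$, and

$$(14)\qquad I(g,g)\ge\mu^2I_2(g_+,g_+)-2\mu I_1(g_+,g_-)+(1-\mu^2)I(g_+,g_+^2)-2(1-\mu)I(g_-,g_+^2).$$

We bound the first two terms by (12) and optimize $b$. We bound the third by Lemma 1. For the fourth, (6) gives $I(g_-,g_+^2)\le2\pi^2\tau$. With $S=1-(\frac{3\pi}2-3)(P-1)$, the result is

$$(15)\qquad \frac H{1+a}\ge\frac{\kappa\mu^3}{(\mu+a)P}+(1-\mu^2)S-\frac{3\pi}4(1-\mu)\tau .$$

The first term on the right is read as $0$ when $\mu=0$.

*The range of a counterexample.* Suppose that

$$(16)\qquad H<(1+q)^3/T^3 .$$

By (13), $\kappa(1+\tau)^2\le\kappa T^2<1+\min(1,\tau^2)$. This excludes $\tau\ge1$. The function $(1+\tau^2)/(1+\tau)^2$ decreases on $[0,1]$ and is less than $0.616$ at $\tau=0.35$, so $\tau<0.35$.

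Now (15) with $\mu=1$ gives $H\ge\kappa/P$, whence

$$\kappa T^3<P(1+\tau^2)^3 .$$

Since $P/(P+\tau)^3$ decreases for $P\ge1$, it follows that $\kappa<\bigl((1+\tau^2)/(1+\tau)\bigr)^3$. The right side decreases on $[0,0.35]$ and equals $0.85^3<\kappa$ at $\tau=\frac14$. So $\tau<\frac14$, and then $\kappa T^2<17/16$ gives $T<4/3$. Finally,

$$\kappa T^2<(1-\tau/T)(1+\tau^2)^3\le e^{-3\tau/4+3\tau^2}\le1,$$

so $T<4/\pi<1.274$. Writing $d=P-1$, we have shown that

$$(17)\qquad 0\le\tau<\tfrac14,\qquad0\le d\le0.274-\tau .$$

*Excluding this range.* Take $\mu=3\tau$ in (15) and multiply by $1+a$. The resulting lower bound for $H$ exceeds its value at $a=0$ by at least

$$a(1-\mu)\Bigl[(1+\mu)S-\frac{3\pi}4\tau-\mu\kappa\Bigr].$$

By (17), $S\ge0.53+1.71\tau$, so the bracket is at least $0.53-0.91\tau>0$. Using also $1/P\ge1-d$, we obtain

$$H\ge9\kappa\tau^2(1-d)+(1-9\tau^2)S-\frac{3\pi}4\tau(1-3\tau).$$

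Inserting $\kappa>0.616$, $\frac{3\pi}2-3<1.713$, and $\frac{3\pi}4<2.357$ gives

$$(18)\qquad H\ge F(d):=1-2.36\tau+3.6\tau^2-d\,(1.72-9.8\tau^2).$$

The right side of (16) is at most $R(d):=(1+\tau^2)^3/(1+d+\tau)^3$. As $F$ is affine and $R$ is convex, it suffices to check $F\ge R$ at the two endpoints in (17).

At $d=0$,

$$(1+\tau)^3(F-R)=\tau\,(0.64-3.48\tau+4.72\tau^2)+5.44\tau^4+3.6\tau^5-\tau^6 .$$

The quadratic in parentheses decreases on $[0,\frac14]$ to the value $0.065$, so $F\ge R$.

At $d=0.274-\tau$ we use $\tau^3\le\tau^2/4$ and $(1+\tau^2)^3\le1+3.2\tau^2$ to get

$$F\ge0.5287-0.64\tau+3.835\tau^2,\qquad R\le0.4837+1.548\tau^2 .$$

Hence $F-R\ge0.045-0.64\tau+2.28\tau^2$, which is positive because $0.64^2<4(0.045)(2.28)$.

This contradicts (16) and proves Theorem 2. ∎

## VI. LOCAL TESTS

To apply (3) to an image, we must remove the local background and separate the features. Fix a level $k_1$ and positive integers $J$ and $L$. For $z\in\mathbb Z^2$ let

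$$\Gamma_z=\{\lambda:\ k_1\le k\le k_1+2J,\ \ 2^{k_1-k}j\in z+[0,1)^2\}.$$

Let $\mathcal T_z$ consist of the functions *with integral zero* in the span of the $\Phi_{k_1+L,l}$ with $|2^{-L}l-z|_\infty\le L$. Let $\Pi_z$ be the orthogonal projection of $\mathcal Y$ onto $\mathcal R\Lambda\mathcal T_z$, and define

$$e_z=\sum_{\lambda\in\Gamma_z}c_\lambda^2,\qquad s_z=\|\Pi_z\mathcal Rf\|_{\mathcal Y}=\sup\{\langle f,\eta\rangle:\ \eta\in\mathcal T_z,\ \|\mathcal R\Lambda\eta\|_{\mathcal Y}\le1\}.$$

The dimension of $\mathcal T_z$ depends only on $L$.

**Lemma 2.** *Fix $J$, $\varepsilon>0$, and $0<t_0<t_1$. The following holds for all sufficiently large $L$. If $f$ has compact support, $0\le f\le1$, $|f|_{BV}<\infty$, and $t_0\le2^{3k_1/2}t\le t_1$, then*

$$\sum_{z:\ s_z\le t}e_z\le(K+\varepsilon)\,t^{2/3}\,|f|_{BV}.$$

*Proof.* We use a concentration-compactness argument in the manner of [15]. By dilation we may take $k_1=0$. Constants in this proof do not depend on $L$, $f$, or $t$.

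The wavelets indexed by $\Gamma_z$ are supported in an open square $Q_z$ of fixed size centered at $z$. Put $v_z=|\nabla f|(Q_z)$. Then $e_z\le Cv_z^2$ and $\sum v_z\le C|f|_{BV}$. So there is a $v_*>0$ such that the $z$ with $v_z<v_*$ contribute at most $\frac\varepsilon3t^{2/3}|f|_{BV}$. Let $Z=\{z:s_z\le t,\ v_z\ge v_*\}$.

Suppose that the lemma fails along a sequence $L\to\infty$, with $f$ and $t$ depending on $L$. Then $\sum_Ze_z>(K+\frac23\varepsilon)t^{2/3}|f|_{BV}$. Consider an open square $Q$ of side $L^{1/2}$ and the concentric square $Q^-$ of side $L^{1/2}-2L^{1/4}$. Integrating over the position of $Q$, we find for large $L$ a position at which

$$(19)\qquad \sum_{z\in Z\cap Q^-}e_z>\bigl(K+\tfrac\varepsilon3\bigr)t^{2/3}\,|\nabla f|(Q).$$

Choose $z_0\in Z\cap Q^-$. Let $\eta=\sum c_\lambda\psi_\lambda$, summed over the indices that occur on the left of (19). By the refinement equations, $\eta\in\mathcal T_{z_0}$ for large $L$. So (8) gives

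$$\|\eta\|^2=\langle f,\eta\rangle\le t\|\mathcal R\Lambda\eta\|_{\mathcal Y}\le C\|\eta\| .$$

Thus the left side of (19) is bounded, and $v_*\le|\nabla f|(Q)\le C$. In particular, $Z\cap Q^-$ has boundedly many points.

Pass to a subsequence along which $t\to t_*$, the number of points is constant, and the difference of any two points is either constant or tends to infinity. This divides the points into clusters. Choose one point $z^p$ from each. The translates $Q-z^p$ exhaust the plane, so along a further subsequence $f(\cdot+z^p)\to f^p$ in $L^1_{\rm loc}$. Lower semicontinuity on large disjoint discs gives

$$\sum_p|f^p|_{BV}\le\liminf|\nabla f|(Q).$$

By (5), we can subtract a constant from $f^p$ to get $g^p\in L^2$ with $\operatorname{osc}g^p\le1$. If $\eta$ is any finite wavelet sum, then $\eta(\cdot-z^p)\in\mathcal T_{z^p}$ for large $L$. Hence $|\langle g^p,\eta\rangle|\le t_*\|\mathcal R\Lambda\eta\|_{\mathcal Y}$, and Section III shows that $\|\mathcal Rg^p\|_{\mathcal Y}\le t_*$.

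By Bessel's inequality and Theorem 2, the limit of $\sum e_z$ over the $p$th cluster is at most

$$\|g^p\|^2\le Kt_*^{2/3}|f^p|_{BV}.$$

Summing over $p$ contradicts (19), because $\liminf|\nabla f|(Q)\ge v_*>0$. ∎

## VII. ERROR ESTIMATES

Dividing the data by $M$, we assume from now on that $M=1$. Define $\delta$ and the integer $m$ by

$$(20)\qquad \delta=\sigma\sqrt{\tfrac43\log(1/\sigma)},\qquad2^{-m}\le\delta^{2/3}<2^{1-m}.$$

The right side of (2) is then $KV\delta^{2/3}$. Notice that $e^{-\delta^2/2\sigma^2}=\sigma^{2/3}$, and that both $\sigma^{2/3}$ and $\sigma^24^m$ are $o(\delta^{2/3})$.

Fix $0<\varepsilon<1$ and $J$, and put $k_1=m-J$. Take $L$ large enough that Lemma 2 applies to $t=(1+2\varepsilon)\delta$. This choice does not depend on $\sigma$. Let $\tilde f=\sum\tilde c_\lambda\psi_\lambda$, summed over the wavelets whose supports meet $\Omega$, where

$$(21)\qquad \tilde c_\lambda=\begin{cases}S_{(\delta/\sigma)\sigma_\lambda}(y_\lambda),&k<m-J,\\[2pt] y_\lambda\,1\{\|\Pi_zY\|_{\mathcal Y}>(1+\varepsilon)\delta\},&\lambda\in\Gamma_z,\\[2pt]0,&k>m+J.\end{cases}$$

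This estimator does not use $V$. Below, $C$ depends only on the wavelets, while $O(\cdot)$ and $o(\cdot)$ may depend on $J,L,\varepsilon,V$ but are uniform over $f\in\mathcal F(V,1)$.

By (9), the levels $k>m+J$ contribute at most $CV2^{-J}\delta^{2/3}$ to the error. By (9) and (10), the levels $k<m-J$ contribute at most

$$C\sum_{k<m-J}\bigl(V\delta2^{k/2}+(1+4^k)2^k\sigma^{8/3}\bigr)\le CV2^{-J/2}\delta^{2/3}+o(\delta^{2/3}).$$

For the remaining levels, put $\xi_z=\|\Pi_zW\|_{\mathcal Y}$. Then $\xi_z^2$ is chi-square with a fixed number of degrees of freedom, and $\|\Pi_zY\|_{\mathcal Y}$ differs from $s_z$ by at most $\sigma\xi_z$. If block $z$ is discarded, its error is $e_z$. If it is kept, its error is $O(\sigma^22^m\xi_z^2)$, since $\psi_\lambda\in\mathcal T_z$ for $\lambda\in\Gamma_z$ when $L$ is large. There are four cases.

1. *Discarded blocks with $s_z\le(1+2\varepsilon)\delta$.* By Lemma 2, these contribute at most $(K+\varepsilon)(1+2\varepsilon)^{2/3}V\delta^{2/3}$.

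2. *Discarded blocks with $s_z>(1+2\varepsilon)\delta$.* Discarding such a block requires $\xi_z>\varepsilon\delta/\sigma$, whose probability tends to zero. By (9), $\sum e_z=O(2^{-m})$. The expected contribution is $o(\delta^{2/3})$.

3. *Kept blocks with $s_z\ge\varepsilon\delta/2$.* Functions in $\mathcal T_z$ have integral zero. By Poincaré's inequality and scaling, $\sum_zs_z=O(2^{-m/2})$. So there are $O(2^{-m/2}/\delta)=O(2^m)$ such blocks, and they contribute $O(\sigma^24^m)=o(\delta^{2/3})$.

4. *Kept blocks with $s_z<\varepsilon\delta/2$.* Keeping such a block requires $\xi_z>(1+\varepsilon/2)\delta/\sigma$. The expectation of $\xi_z^2$ over this event is $O(\sigma^{2/3})$. There are $O(4^m)$ blocks, which contribute $O(8^m\sigma^{8/3})=o(\delta^{2/3})$.

Combining these estimates, we have

$$\limsup_{\sigma\to0}\ \delta^{-2/3}\sup_fE\|\tilde f-f\|^2\le(K+\varepsilon)(1+2\varepsilon)^{2/3}V+CV2^{-J/2}.$$

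Letting $J\to\infty$ and $\varepsilon\to0$ proves the upper bound in Theorem 1.

## VIII. LEAST FAVORABLE IMAGES

Fix $0<\varepsilon<1$, and choose $r$ so that a disc $B$ of radius $r$ has $\|\mathcal R1_B\|_{\mathcal Y}=(1-\varepsilon)\delta$. Thus

$$r/2=K\bigl((1-\varepsilon)\delta\bigr)^{2/3}.$$

Place such discs inside $\Omega$ on a square grid of spacing $r\log(1/\sigma)$. Form $n=\lfloor V/2\pi r\rfloor$ disjoint groups of $N$ discs each, with $N$ as large as possible. Then $2\log N\sim\delta^2/\sigma^2$. Select one disc from each group, uniformly and independently, and let $f$ be the characteristic function of their union. Then $f\in\mathcal F(V,1)$.

Consider the error on the discs $B_1,\dots,B_N$ of one group. Revealing the selections in all other groups can only reduce the Bayes risk. Put

$$\vartheta=(1-\varepsilon)\delta/\sigma,\qquad Z_j=[W,\mathcal R1_{B_j}]/\|\mathcal R1_B\|_{\mathcal Y}.$$

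By (4), the correlations $\rho_{jl}$ of these standard normal variables are nonnegative, and are $O(1/\log(1/\sigma))$ for $j\ne l$. Slepian's inequality [18], applied against an equicorrelated family, gives $\max_jZ_j\ge(1-\varepsilon/2)\delta/\sigma$ with probability tending to one.

If $B_l$ was selected, the posterior probabilities $w_j$ are proportional to $\exp(\vartheta Z_j+\vartheta^2\rho_{jl})$. Therefore

$$w_l\le\exp\bigl(\vartheta(Z_l+\vartheta-\max_jZ_j)\bigr)\to0\quad\text{in probability}.$$

The Bayes risk on the group is

$$\pi r^2\Bigl(1-E\sum_jw_j^2\Bigr)=\pi r^2(1-Ew_l)\sim\pi r^2 .$$

Adding over the groups, we get $\mathcal E^*(\sigma)\ge(1-o(1))\,Vr/2$. Letting $\varepsilon\to0$ completes the proof of Theorem 1. ∎

The images used here take only the values $0$ and $M$. Thus (2) also holds for the subclass of $\mathcal F(V,M)$ consisting of such images, and allowing gray levels costs nothing asymptotically.

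## IX. TRANSLATION-ROTATION AVERAGING

For a rigid motion $h$ of the plane, let $\psi_\lambda^h=\psi_\lambda\circ h^{-1}$, and define $c_\lambda^h$ and $y_\lambda^h$ accordingly. The estimators of Theorem 3 are

$$(22)\qquad \tilde f=\int\sum_\lambda S_{a_{k,i}\sigma_\lambda}(y_\lambda^h)\,\psi_\lambda^h\ d\nu(h),$$

where the sum is over the wavelets whose supports meet $\Omega$. Here $\nu$ is any probability measure on rigid motions, and $a_{k,i}\in[0,\infty]$, with $a_{k,i}=\infty$ for large $k$. Both $\nu$ and the $a_{k,i}$ are nonrandom, but may depend on $\sigma$, $V$, and $M$. Taking $a_{k,i}=0$ leaves a level unshrunk, and taking $\nu$ to be a point mass gives ordinary wavelet shrinkage.

*The correlation.* By similarity, we may take $k=0$ and $j=0$ in the definition of $\chi$. The quotient is then a constant times $|\langle1_B,\psi^{(i)}\rangle|\,r^{-3/2}$, where $r$ is the radius of $B$. It tends to zero as $r\to0$ or $r\to\infty$, and it vanishes when $B$ misses the support of $\psi^{(i)}$. So the supremum is attained. If it were $1$, then $1_B$ would be a multiple of $\Lambda\psi^{(i)}$. This is impossible, because the Fourier transform of $\Lambda\psi^{(i)}$ vanishes at the origin. Thus $\chi<1$.

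Fix $J$ and $0<\varepsilon<\frac12$. We show that small parameters near level $m$ admit too much noise, while large ones erase discs that could have been detected.

*Small parameters.* Suppose that $a=a_{k,i}\le(1-\varepsilon)\delta/\sigma$ for some $i$ and some $k$ with $|k-m|\le J$. Take $f=0$, and let $\gamma=\varepsilon/2$. Place points $x$ in the middle of $\Omega$ on a grid whose spacing is a large constant times $2^{-k}$. There are at least $c4^k$ of them.

For each $x$ and $h$, consider a wavelet $\psi^h_{k,j,i}$ nearest to $x$. After scaling by $2^k$, its position and orientation relative to $x$ lie in a fixed compact set. Cover this set by finitely many small pieces and select one of largest $\nu$-measure. We obtain a moved wavelet $\psi_x$ near $x$ with the following property. For a set of $h$ of measure at least $c(\gamma)>0$, the basis $\{\psi_\lambda^h\}$ contains a wavelet $\psi'$ of level $k$ and type $i$ with

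$$\langle\psi',\Lambda\psi_x\rangle\ge(1-\gamma)\langle\psi_x,\Lambda\psi_x\rangle .$$

Let $Z_x$ be the standardized observed coefficient of $\psi_x$, and put $X_x=\langle\tilde f,\Lambda\psi_x\rangle$. The covariance of $y_\lambda^h$ with $Z_x$ is a positive multiple of $\langle\psi_\lambda^h,\Lambda\psi_x\rangle$. For a centered normal variable $\xi$, the function $u\mapsto ES_\mu(u+\xi)$ is odd, nondecreasing, and at least $u-\mu$ for $u\ge0$. Hence, for $t>0$, every term of (22) makes a nonnegative contribution to $E(X_x\mid Z_x=t)$. Keeping only the wavelets $\psi'$, we get

$$E(X_x\mid Z_x=t)\ge c\,\sigma2^{3k/2}\quad\text{for }t\ge t_*:=\frac{a+1}{1-\gamma}.$$

The $\psi_x$ have disjoint supports. Since $2\pi\|\Lambda\eta\|=\|\nabla\eta\|$, this gives $\sum_xX_x^2\le C4^k\|\tilde f\|^2$. Therefore

$$(23)\qquad E\|\tilde f\|^2\ge c\,\sigma^28^k\,\Pr(Z_x\ge t_*)\ge\sigma^{\frac23\left(\frac{1-\varepsilon}{1-\gamma}\right)^2+o(1)} .$$

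The ratio of the right side to $\mathcal E^*(\sigma)$ tends to infinity.

*Large parameters.* Now suppose that $a_{k,i}>(1-\varepsilon)\delta/\sigma$ whenever $|k-m|\le J$. Choose $r$ so that a disc $B$ of radius $r$ has

$$\chi\|\mathcal R1_B\|_{\mathcal Y}=(1-2\varepsilon)\delta .$$

Let $f$ be the characteristic function of $n=\lfloor V/2\pi r\rfloor$ such discs, placed in $\Omega$ on a grid of spacing comparable to $n^{-1/2}$. Then $f\in\mathcal F(V,1)$ and

$$\|f\|^2\sim Vr/2=(1-2\varepsilon)^{2/3}\chi^{-2/3}KV\delta^{2/3}.$$

The expected shrunken coefficient is $\theta_\lambda^hc_\lambda^h$, with $0\le\theta_\lambda^h\le1$. For $|k-m|\le J$ and small $\sigma$, each wavelet meets at most one disc, so $|c_\lambda^h|\le(1-2\varepsilon)(\delta/\sigma)\sigma_\lambda$. With $Z$ standard normal, it follows that

$$\theta_\lambda^h\le\Pr(|Z|>\varepsilon\delta/\sigma)\to0$$

at these levels.

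The other levels carry little of $f$, uniformly in $h$. In the rest of the proof $C$ does not depend on $J$ or $\sigma$. By (9), the levels above $m+J$ carry energy at most $C2^{-J}\|f\|^2$. At a level $k<m-J$,

$$\sum_{j,i}|c_\lambda^h|\le C2^k\|f\|_{L^1}=C2^k\|f\|^2,\qquad|c_\lambda^h|\le C2^kr^2\min(n,1+n4^{-k}).$$

So these levels carry energy at most $C(4^{-J}+nmr^2)\|f\|^2$, and $nmr^2\to0$. Therefore

$$\langle E\tilde f,f\rangle=\int\sum_\lambda\theta_\lambda^h(c_\lambda^h)^2\,d\nu(h)\le\bigl(C2^{-J}+o(1)\bigr)\|f\|^2,$$

and

$$E\|\tilde f-f\|^2\ge\|f\|^2-2\langle E\tilde f,f\rangle\ge\bigl(1-C2^{-J}-o(1)\bigr)\|f\|^2 .$$

For each $\sigma$ one of the two cases occurs. Letting $\sigma\to0$, then $J\to\infty$, and then $\varepsilon\to0$ proves Theorem 3. ∎
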